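# The minimax cost of shape and sum constraints for weighted restricted mean curves with black-box nuisance fits

Claude

*Autonomous unpublished manuscript*

**Abstract**: The restricted mean survival time is concave in the restriction time, the cause-specific restricted mean times lost are convex, and together they add up to the restriction time. Debiased machine learning estimators need not obey these constraints, and Xu et al. (2023) asked how to impose them jointly under misspecified hazard models. We determine the cost of doing so, assuming a known tilting function, positivity, and black-box nuisance fits. A single estimator must serve every curve and restriction time, each under its own error conditions. Let $\epsilon$ and $\delta$ be sufficiently small bounds on the $L_2$ errors of the inverse propensity score and the outcome regression, and let $r\le\epsilon\delta$ bound the mean absolute product of these errors. Up to terms of order $n^{-1/2}$ and a censoring remainder, the minimax error is $r$ without the constraints and exactly $(r+\epsilon\delta)/2$ with them. Nonnegative calibration weights attain the latter value without knowing $\epsilon$, $\delta$ or $r$. With two causes, every constrained estimator also converges arbitrarily slowly, along a subsequence, for some fixed law and consistent fits, on a curve that the unconstrained estimator estimates efficiently.

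## 1 Introduction

Two properties are commonly asked of a covariate-adjusted survival estimate. It should tolerate errors in the nuisance models, and it should describe a possible distribution of event times. One-step estimators have the first property. Their bias is an average of products of nuisance errors, so it vanishes if, at each covariate value, one of the two groups of nuisance models is correct (Westling et al., 2021). We call this local double robustness. Substitution estimators, including targeted estimators of a whole curve (Cai and van der Laan, 2020), have the second property, which we call coherence.

Xu et al. (2023) constructed debiased estimators of weighted restricted mean survival time (RMST) and restricted mean time lost (RMTL) curves. Their asymptotic linearity theorem applies to each curve and restriction time separately. Its propensity remainder is the mean absolute product of the propensity error and the regression error for that target alone. They impose concavity or convexity one curve at a time, observe that the resulting curves need not add up correctly, and pose the problem of enforcing all the constraints without parametric assumptions and under misspecification.

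Earlier work suggests that such constraints should be harmless. The least concave majorant does not increase supremum-norm error (Marshall, 1970), and similar results cover many other corrections (Westling et al., 2020; Chen et al., 2021). These results concern the worst error over the entire domain. They do not protect a well-estimated target from a badly estimated one. In longitudinal problems, Díaz et al. (2022) note that a particular bounded substitution estimator is less robust than a particular unbounded estimator. For black-box fits, Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) prove lower bounds of the order of the product of the $L_2$ errors. Liu et al. (2026) show that estimators with the same minimax rate can still differ in bias. To our knowledge, no lower bound separates all coherent estimators from the one-step estimator.

We obtain such a separation by recording the remainder $r$ alongside its Cauchy–Schwarz bound $\epsilon\delta$. For a known tilt and under positivity, coherence raises the leading term of the minimax error from $r$ to $(r+\epsilon\delta)/2$. Thus a coherent estimator can keep the usual product rate, but it cannot be locally doubly robust for every target. This holds for pointwise guarantees with any number of causes, and for whole-curve guarantees with at least two causes. The lower bound uses the randomization over fine covariate cells of Robins and Ritov (1997). The upper bound combines calibration weighting (Deville and Särndal, 1992; Wu and Sitter, 2001; Tan, 2010; Zubizarreta, 2015) with the geometry behind Buzano's (1974) inequality.

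Section 2 sets out the estimands and the nuisance errors. Section 3 gives the coherent estimator, and Section 4 gives the lower bounds. Section 5 contains two numerical examples, and Section 6 discusses the scope of the results. All proofs are in the Supplementary Material.

## 2 Data and Estimands

### 2.1 Notations

The data are $n$ independent copies of $O=(X,A,\widetilde T,\widetilde J)\sim P$. Here $X$ is a Euclidean covariate and $A$ is a binary treatment. The event time $T>0$ has cause $J\in\{1,\dots,j^*\}$ and is censored by $C$, so that $\widetilde T=\min(T,C)$ and $\widetilde J=JI(T\le C)$. We assume that $(T,J)$ and $C$ are independent given $(A,X)$.

We work with the arm $A=1$. Write $\pi(x)=P(A=1\mid X=x)$ and $\alpha=1/\pi$. Let $S(t\mid x)$ and $G(t\mid x)$ be the survival functions of $T$ and $C$ in that arm. For a tilting function $h$, put

$$
P^h\phi=\frac{E\{h(X)\phi(O)\}}{E\,h(X)},\qquad 
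P_n^h\phi=\frac{\sum_i h(X_i)\phi(O_i)}{\sum_i h(X_i)},\qquad 
\langle\phi,\chi\rangle=P^h(A\phi\chi).
$$

The norm of this inner product is $\|\cdot\|$. A subscript $n$ on either symbol means that $P_n^h$ replaces $P^h$. If all $h(X_i)$ vanish, we take $P_n^h$ to be the ordinary sample mean $P_n$.

### 2.2 Estimands and constraints

Scale time so that the follow-up window is $[0,1]$. Let $Y_0(\tau)=\min(T,\tau)$ and $Y_j(\tau)=(\tau-T)_+I(J=j)$ for $j\ge1$. Define

$$
\mu_j(\tau,x)=E\{Y_j(\tau)\mid A=1,X=x\},\qquad \psi_j(\tau)=P^h\mu_j(\tau,X).
$$

Under the usual causal assumptions, $\psi_0$ is the weighted counterfactual RMST and $\psi_j$ is the weighted RMTL for cause $j$.

A family $g=(g_0,\dots,g_{j^*})$ of functions on $[0,1]$ is **coherent** if each $g_j$ is nondecreasing with $g_j(0)=0$, the functions $g_1,\dots,g_{j^*}$ are convex, and $\sum_{j\ge0}g_j(\tau)=\tau$. It follows that $g_0$ is concave. The set $\mathcal C$ of coherent families is convex, contains $\psi$, and is compact under $|g|_\infty=\max_j\sup_\tau|g_j(\tau)|$. An estimator is coherent if it takes values in $\mathcal C$.

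### 2.3 Nuisance errors

The analyst has a fitted propensity score $\bar\pi$, a fitted censoring survival function $\bar G$, and a fitted conditional law of $(T,J)$ with regression functions $\bar\mu_j$. These fits are treated as fixed, as they are after conditioning on a training sample. With $\bar\alpha=1/\bar\pi$, their errors are

$$
U=\bar\alpha-\alpha,\qquad V_j(\tau)=\mu_j(\tau,\cdot)-\bar\mu_j(\tau,\cdot).
$$

**Assumption 1.** The function $h$ is known and takes values in $[0,1]$. For a known $\Gamma\ge3$, the quantities $E\,h(X)$, $\pi(x)$, $\bar\pi(x)$, $G(1\mid x)$ and $\bar G(1\mid x)$ are at least $1/\Gamma$. The functions $G(\cdot\mid x)$ and $\bar G(\cdot\mid x)$ are continuous on $[0,1]$ and equal one at zero.

If $h$ is built from $\bar\pi$, our results concern the population defined by that fitted tilt.

## 3 Proposed methods

### 3.1 The one-step estimator

For $j\ge1$, let $Q_j(\tau,t,x)=E\{Y_j(\tau)\mid T>t,A=1,X=x\}$, and let $\bar Q_j$ be its fitted version. Either is set to zero when its conditioning event is null. The censoring-augmented outcomes are

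$$
D_j(\tau)=\frac{(\tau-\widetilde T)_+I(\widetilde J=j)}{\bar G(\widetilde T\wedge1\mid X)}
+\int_0^1\frac{\bar Q_j(\tau,t,X)}{\bar G(t\mid X)}\,\mathrm d\bar M^C(t),
\qquad D_0(\tau)=\tau-\sum_{j\ge1}D_j(\tau),
$$

where $\bar M^C(t)=I(\widetilde T\le t,\widetilde J=0)+\log\bar G(t\wedge\widetilde T\mid X)$. Each $D_j$ with $j\ge1$ vanishes at zero and is $3\Gamma$-Lipschitz in $\tau$.

Define the conditional bias and the censoring remainder by

$$
b_j(\tau,x)=E\{D_j(\tau)\mid A=1,X=x\}-\mu_j(\tau,x),\qquad 
c_0=\max_j\sup_\tau P^h\{A|b_j(\tau,X)|\}.
$$

For $j\ge1$, the two terms of $D_j$ have conditional means $\mu_j+\int_0^1Q_jS\,\mathrm d(G/\bar G)$ and $-\int_0^1\bar Q_jS\,\mathrm d(G/\bar G)$. Hence $c_0=0$ if either the censoring fit or the event-time fit is correct. When $G=\bar G=1$ on $[0,1]$, we have $D_j=Y_j$.

The one-step estimator is

$$
f_j(\tau)=P_n^h\big[\bar\mu_j(\tau)+A\bar\alpha\{D_j(\tau)-\bar\mu_j(\tau)\}\big].
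$$

Within a fold, Xu et al. (2023) also divide the second term by $P_n^h(A\bar\alpha)$. We call that the normalized version.

### 3.2 A coherent calibrated estimator

The estimator has three steps and one tuning constant $K$.

(i) Assign weights $a_i$ to the subjects with $A_ih(X_i)>0$. Let $\widehat\alpha$ minimize $\|a-\bar\alpha\|_n$ subject to

$$
0\le a_i\le\Gamma,\qquad 
\max_j\sup_\tau\big|P_n^h\{(Aa-1)\bar\mu_j(\tau)\}\big|\le Kn^{-1/2}. \tag{1}
$$

If no weights satisfy (1), take $\widehat\alpha=\bar\alpha$.

(ii) Compute $\widetilde\psi_j(\tau)=P_n^h\{A\widehat\alpha D_j(\tau)\}$.

(iii) Let $\widehat\psi\in\mathcal C$ be a measurable choice that minimizes $|g-\widetilde\psi|_\infty$ over $g\in\mathcal C$ to within $n^{-1/2}$.

**Theorem 1** (Error bounds). *Suppose Assumption 1 holds, and let $\beta\in(0,1)$. There are constants $K$ and $B$, depending only on $(\Gamma,j^*,\beta)$, such that for every $j$ and every nonempty closed set $\mathcal I\subset[0,1]$, each of the following holds with probability at least $1-\beta$:*

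$$
\sup_{\mathcal I}|f_j-\psi_j|\le\sup_{\tau\in\mathcal I}|\langle U,V_j(\tau)\rangle|+\Gamma c_0+Bn^{-1/2}, \tag{2}
$$

$$
\sup_{\mathcal I}|\widehat\psi_j-\psi_j|\le
\frac12\sup_{\tau\in\mathcal I}|\langle U,V_j(\tau)\rangle|
+\frac12\|U\|\,\Big\|\sup_{\tau\in\mathcal I}|V_j(\tau)|\Big\|
+2\Gamma c_0+Bn^{-1/2}. \tag{3}
$$

**Remark 1.** The estimator does not depend on $j$, $\mathcal I$, or the sizes of the errors. If $\bar G=G$, then $\widehat\psi_j$ has error of order $n^{-1/2}$ on $\mathcal I$ whenever $\bar\pi$ is correct or $\bar\mu_j$ is correct on $\mathcal I$. The fits for other causes and other times may be arbitrary. The same order holds if the entire event-time fit is correct, whatever $\bar\pi$ and $\bar G$ are.

## 4 Minimax and asymptotic properties

### 4.1 The exact minimax error

We now show that the first two terms of (3), including their constants, cannot be improved. A target is a pair $\theta=(j,\mathcal I)$. Its model $\mathcal M_\theta$ consists of the laws and fits that satisfy Assumption 1 and

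$$
\|U\|\le\epsilon,\qquad 
\Big\|\sup_{\tau\in\mathcal I}|V_j(\tau)|\Big\|\le\delta,\qquad 
\sup_{\tau\in\mathcal I}\langle|U|,|V_j(\tau)|\rangle\le r,\qquad c_0\le c. \tag{4}
$$

For $h=1$, the inner product in (4) is within a factor $\Gamma$ of $E|(\bar\pi-\pi)V_j(\tau)|$. This is the propensity remainder in Conditions 10–13 of Xu et al. (2023).

Let $\Theta_{\rm pt}$ contain all targets $(j,\{\tau\})$, and let $\Theta_{\rm curve}$ contain all targets $(j,[0,1])$. Fix $\beta\in(0,1/3)$. An estimator $g$ *guarantees $t$ for $\theta$* if

$$
P^n\Big(\sup_{\mathcal I}|g_j-\psi_j|>t\Big)\le\beta\quad\text{throughout }\mathcal M_\theta .
$$

Let $\mathfrak R(\Theta)$ be the infimum of those $t$ that one estimator guarantees for every $\theta\in\Theta$. Define $\mathfrak R^{\rm coh}(\Theta)$ in the same way over coherent estimators. Estimators may use the data, the fits, $h$, the law of $X$, and $(\epsilon,\delta,r,c)$ in any manner.

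**Theorem 2** (Minimax error). *Fix any atomless law of $X$ and any tilt permitted by Assumption 1. Let $0<\epsilon\le1/4$, $0<\delta\le1/400$, $0\le r\le\epsilon\delta$ and $c\ge0$. Put $\varrho_n=2\Gamma c+Bn^{-1/2}$. The following hold for every $n$.*

*(i) For $\Theta=\Theta_{\rm pt}$ and for $\Theta=\Theta_{\rm curve}$, we have $r\le\mathfrak R(\Theta)\le r+\varrho_n$.*

*(ii) If $\Theta=\Theta_{\rm pt}$ and $j^*\ge1$, or if $\Theta=\Theta_{\rm curve}$ and $j^*\ge2$, then*

$$
\frac{r+\epsilon\delta}{2}\le\mathfrak R^{\rm coh}(\Theta)\le\frac{r+\epsilon\delta}{2}+\varrho_n .
$$

*(iii) In the remaining case, $\Theta=\Theta_{\rm curve}$ and $j^*=1$, we have $r\le\mathfrak R^{\rm coh}(\Theta)\le r+\varrho_n$.*

*(iv) Restrict the models to true laws under which the conditional density of $T$ in the treated arm lies in $[1/4,3/4]$ on $(0,2)$. Then $\mathfrak R^{\rm coh}(\Theta_{\rm pt})\ge(r+\epsilon\delta)/2-72\delta^2$.*

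*All the lower bounds hold even if it is known that there is no censoring.*

For example, take $r=c=0$, $\epsilon=n^{-1/10}$ and $\delta=n^{-1/5}$. The one-step estimator has error of order $n^{-1/2}$, whereas the coherent pointwise minimax error is $\{1/2+o(1)\}n^{-3/10}$. By (iv), this remains true when the true hazard is bounded away from zero and infinity on the window. If instead $\epsilon$ and $\delta$ are fixed, no coherent estimator is uniformly consistent over the models in (ii), even with $r=c=0$.

**Remark 2.** The proof also gives a trade-off. With $j^*\ge2$, suppose a coherent estimator guarantees $t_1$ for the first RMTL curve and $t_0$ for the RMST curve. Then $t_0+t_1\ge r+\epsilon\delta$. Keeping the one-step accuracy $r$ for one curve forces the full Cauchy–Schwarz error $\epsilon\delta$ on the other.

### 4.2 Failure at a fixed law

The least favorable laws in Theorem 2 depend on $n$. The next result uses one law for all sample sizes, with consistent fits and both causes present at all times.

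**Theorem 3** (Arbitrarily slow convergence). *Let $j^*=2$ and $h=1$. Let $g^{(n)}$ be any sequence of coherent estimators, and let $\gamma_n\downarrow0$. There exist an index $j\in\{0,1\}$, a law $P$, and deterministic fits indexed by $n$, satisfying Assumption 1, with the following properties.*

*(i) There is no censoring, $\bar G=1$ on $[0,1]$, $\pi\in[2/5,2/3]$, and $S(1\mid x)\ge3/8$. Each conditional cumulative incidence function has an absolutely continuous part with density $1/8$ on $(0,1)$.*

*(ii) The fitted inverse propensity score and cumulative incidence functions converge to the truth in $L_2(P)$, uniformly in time. For every $n$, $E(A\bar\alpha)=1$ and $UV_j(\tau)=0$ for all $\tau$.*

*(iii) With $\varphi_j=\mu_j+A\alpha(Y_j-\mu_j)-\psi_j$, the efficient influence function,*

$$
\sup_\tau|f_j(\tau)-\psi_j(\tau)-P_n\varphi_j(\tau)|=o_P(n^{-1/2}).
$$

*The normalized version has the same expansion.*

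*(iv) Nevertheless, $\limsup_n P^n\{\sup_\tau|g^{(n)}_j(\tau)-\psi_j(\tau)|\ge\gamma_n\}\ge1/2$.*

**Remark 3.** For curve $j$, every remainder in Conditions 9–13 of Xu et al. (2023) that concerns this curve is exactly zero. Their Condition 8 also asks that a sample mean of weights be within $o_P(n^{-1/2})$ of its limit, which sampling variation precludes here. The example satisfies the population version of that condition, and we prove (iii) directly.

## 5 Examples

### 5.1 Two populations that cannot both be served

Take $h=1$ and no censoring. Every event in the window occurs at time $1/2$. There are two types of subject, interlaced on a very fine and unknown scale of $X$.

| | Type $+$ | Type $-$ | Fit for both types |
|---|---|---|---|
| Population share | $5/8$ | $3/8$ | |
| Propensity score | $2/5$ | $2/3$ | $2/5$ |
| Risks of causes $(1,2)$, population I | $(3/8,0)$ | $(1/8,0)$ | $(1/8,1/4)$ |
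| Risks of causes $(1,2)$, population II | $(1/8,0)$ | $(3/8,0)$ | $(1/8,1/4)$ |

The propensity fit is correct for type $+$. For type $-$, the cause-1 fit is correct in population I, and the all-cause fit is correct in population II. So the one-step estimator is unbiased for $\psi_1(1)=9/64$ in population I, and for $\psi_0(1)=57/64$ in population II.

In both populations, half of the subjects are treated and a quarter of those fail from cause 1. Lemma 3 below shows that the data cannot distinguish the populations. A coherent estimator has $g_0(1)+g_1(1)\le1$, whereas the two targets sum to $66/64$. It must therefore miss one of them by at least $1/64$. Here $r=0$, $\epsilon=1/2$ and $\delta=1/16$, so this error equals $\epsilon\delta/2$.

### 5.2 The least concave majorant does not attain the bound

Let $X$ be uniform on $(0,1)$, with $h=1$, $\pi=1/2$, one cause, and no censoring. Let $T$ be uniform on $\{1/6,1/3,2\}$ independently of $(A,X)$. For $x<1/2$, take $\bar\alpha=5/2$ and a fitted law that moves mass $1/6$ from $2$ to $5/6$. For $x\ge1/2$, take $\bar\alpha=3/2$ and the correct law. Then $E(A\bar\alpha)=1$, so normalization does not affect the limit.

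The estimator $f_0$ is unbiased on $[0,5/6]$ and has bias $1/288$ at $\tau=1$. Since $\psi_0$ is affine on $[1/3,1]$, the least concave majorant of $f_0$ exceeds $\psi_0(2/3)$ by at least $1/576-o_P(1)$. The correction thus makes a consistent estimate inconsistent. By (3), $\widehat\psi_0$ has error of order $n^{-1/2}$ throughout $[0,5/6]$.

## 6 Discussion

The lower bounds apply to every procedure that reports the curves of one distribution. This includes whole-curve targeted estimators, Aalen–Johansen estimators with nonnegative weights, and posterior means.

The cost arises because the analyst does not know which targets have small remainders. If one target is named in advance, projection onto $\mathcal C$ in the loss for that target at most doubles the one-step error. The same is true for the loss $|\cdot|_\infty$, which is adequate when all remainders are small.

Our results have three limitations. First, the lower bounds concern treatment-specific curves, as do the consistency and asymptotic linearity theorems of Xu et al. (2023). The upper bounds extend to contrasts by the triangle inequality, but we claim no lower bound when only a contrast is required. Second, $c_0$ is a maximum over all causes and times. We do not cover a wrong censoring fit combined with event-time fits that are correct for only some curves. Third, we give error bounds for $\widehat\psi$, not a limiting distribution.

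## Supplementary material: Proof of Theorems

In A.1–A.3, the notation $W=O_P(n^{-1/2})$ is uniform. It means that for every $\beta'>0$ there is a constant $B'$, depending only on $(\Gamma,j^*,\beta')$, with $P^n(|W|>B'n^{-1/2})\le\beta'$ for all $n$. Call a process $\zeta(\tau,O)$ *regular* if it vanishes at $\tau=0$ and has a Lipschitz constant in $\tau$ that depends only on $(\Gamma,j^*)$.

### A.1 Lemma 1

**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) If $\zeta$ is regular, then $\sup_\tau|(P_n^h-P^h)\zeta(\tau)|=O_P(n^{-1/2})$.*

*(b) Suppose also that $E\{\zeta(\tau,O)\mid X,A\}=0$. If the weights $a_i\in[0,\Gamma]$ depend only on $(X_k,A_k)_{k\le n}$, then $\sup_\tau|P_n^h\{a\zeta(\tau)\}|=O_P(n^{-1/2})$.*

*(c) If $|\phi|\le\Gamma$, then $\|\phi\|_n\le\|\phi\|+O_P(n^{-1/2})$.*

*Proof.* Let $\zeta_1,\dots,\zeta_n$ be independent, mean-zero, uniformly Lipschitz processes that vanish at zero. Their derivatives have mean zero at almost every $t$, so

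$$
E\sup_\tau\Big|\frac1n\sum_i\zeta_i(\tau)\Big|
\le\int_0^1E\Big|\frac1n\sum_i\dot\zeta_i(t)\Big|\,\mathrm dt
\le n^{-1/2}\int_0^1\max_i\{E\dot\zeta_i(t)^2\}^{1/2}\,\mathrm dt. \tag{5}
$$

By Chebyshev's inequality, $P_nh\ge1/(2\Gamma)$ with probability at least $1-4\Gamma/n$. Small $n$ can be absorbed in the constants, because all quantities are bounded.

For (a), apply (5) to $h(X_i)\{\zeta(\tau,O_i)-P^h\zeta(\tau)\}$ and use Markov's inequality. For (b), apply (5) to $h(X_i)a_i\zeta(\tau,O_i)$, conditionally on all covariates and treatments.

For (c), the variable $h(X)(A\phi^2-\|\phi\|^2)$ has mean zero and variance at most $P^h(A\phi^4)\le\Gamma^2\|\phi\|^2$. Hence $\|\phi\|_n^2\le\|\phi\|^2+\|\phi\|\,O_P(n^{-1/2})$, and (c) follows. ∎

### A.2 Lemma 2

The following is the convex-projection form of Buzano's inequality.

**Lemma 2.** *Let $\widehat\alpha$ be the projection of $\bar\alpha$, in the norm $\|\cdot\|_n$, onto a closed convex set that contains $\alpha$. Then, for every $V$,*

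$$
|\langle\widehat\alpha-\alpha,V\rangle_n|\le\tfrac12|\langle U,V\rangle_n|+\tfrac12\|U\|_n\|V\|_n .
$$

*Proof.* Put $W=\widehat\alpha-\alpha$. The projection satisfies $\langle\bar\alpha-\widehat\alpha,\alpha-\widehat\alpha\rangle_n\le0$, that is, $\|W\|_n^2\le\langle U,W\rangle_n$. Equivalently, $\|W-U/2\|_n\le\|U\|_n/2$. Write $W=U/2+(W-U/2)$ and apply the Cauchy–Schwarz inequality to the second part. ∎

### A.3 Proof of Theorem 1

The summand defining $f_j$ is regular, and its $P^h$-mean is

$$
\psi_j(\tau)+\langle U,V_j(\tau)\rangle+P^h\{A\bar\alpha\,b_j(\tau)\}.
$$

Lemma 1(a) gives (2).

For (3), note that $(A\alpha-1)\bar\mu_j$ is regular with $P^h$-mean zero. By Lemma 1(a), we can choose $K$ so that the true weights $\alpha(X_i)$ satisfy (1) with probability at least $1-\beta/2$. We work on this event.

Define $\psi_j^\circ(\tau)=P_n^h\{A\widehat\alpha\mu_j(\tau)\}$. Then

$$
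\psi_j^\circ-\psi_j
=\langle\widehat\alpha-\alpha,V_j\rangle_n
+P_n^h\{A(\widehat\alpha-\alpha)\bar\mu_j\}
+(P_n^h-P^h)(A\alpha\mu_j).
$$

The second term is at most $2Kn^{-1/2}$ in absolute value, since both $\widehat\alpha$ and $\alpha$ satisfy (1). The third is $O_P(n^{-1/2})$ uniformly in $\tau$. For the first, apply Lemma 2. Then apply Lemma 1(a) to $AUV_j$, and Lemma 1(c) to $U$ and to $\sup_{\mathcal I}|V_j|$. This gives

$$
\sup_{\mathcal I}|\psi_j^\circ-\psi_j|
\le\tfrac12\sup_{\mathcal I}|\langle U,V_j\rangle|
+\tfrac12\|U\|\,\big\|\sup_{\mathcal I}|V_j|\big\|
+2Kn^{-1/2}+O_P(n^{-1/2}). \tag{6}
$$

It remains to compare $\widehat\psi$ with $\psi^\circ$. For every curve $k$,

$$
\widetilde\psi_k-\psi_k^\circ=P_n^h\{A\widehat\alpha(D_k-\mu_k-b_k)\}+P_n^h(A\widehat\alpha\,b_k).
$$

The weights do not use the outcomes, so Lemma 1(b) controls the first term. The second is at most $\Gamma P_n^h(A|b_k|)$ in absolute value, and $A|b_k|$ is regular. Therefore

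$$
|\widetilde\psi-\psi^\circ|_\infty\le\Gamma c_0+O_P(n^{-1/2}). \tag{7}
$$

Let $\nu=P_n^h(A\widehat\alpha)$. Since $\sum_k\bar\mu_k(1,x)=1$, summing the constraints (1) at $\tau=1$ gives $|\nu-1|\le(j^*+1)Kn^{-1/2}$. If $\nu>0$, then $\psi^\circ/\nu$ is a convex combination of the coherent families $\mu(\cdot,X_i)$. So $\psi^\circ$ is within $|\nu-1|$ of $\mathcal C$, and this is also true if $\nu=0$. Step (iii) now yields

$$
|\widehat\psi-\psi^\circ|_\infty\le2|\widetilde\psi-\psi^\circ|_\infty+\{(j^*+1)K+1\}n^{-1/2}.
$$

Combine this with (6) and (7), allotting total failure probability $\beta/2$ to the $O_P$ terms. ∎

### A.4 Lemma 3

For a law $L$ of $(T,J)$, write $\mu[L]\in\mathcal C$ for its restricted mean curves. Fix $s\in[0,1/2]$ and two laws $L_+,L_-$ with $T\in(0,2]$. Put $L=(L_++L_-)/2$.

The tilted law of $X$ is atomless, so there is a measurable map $\xi$ into $[0,1)$ that is uniform under $P^h$. Divide $[0,1)$ into $m$ equal cells, and let $\omega_0,\dots,\omega_{m-1}$ be independent and uniform on $[0,1)$. A point $x$ with $h(x)>0$ has type $+$ if the fractional part of $m\xi(x)+\omega_{\lfloor m\xi(x)\rfloor}$ is less than $(2+s)/4$. Otherwise it has type $-$.

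Define $P_\omega$ by giving type $\pm$ the inverse propensity score $2\pm s$ and the treated outcome law $L_\pm$. Where $h=0$, use $\pi=1/2$ and $L$. The controls have one fixed outcome law, and there is no censoring. Let $P_*$ be the corresponding law with $\pi=1/2$ and treated outcome law $L$ at every $x$.

**Lemma 3.** *(a) For every $\omega$, functions of the type satisfy $\langle\phi,\chi\rangle=(\phi_+\chi_++\phi_-\chi_-)/4$, and*

$$
\psi(P_\omega)=\mu[L]+\frac s4\big(\mu[L_+]-\mu[L_-]\big).
$$

*(b) The total variation distance between $E_\omega P_\omega^n$ and $P_*^n$ is at most the probability that two observations with $h>0$ share a cell. For fixed $n$, this tends to zero as $m\to\infty$.*

*Proof.* Type $\pm$ has $P^h$-probability $(2\pm s)/4$ for every $\omega$. Its treated part therefore has probability $1/4$. This proves (a).

Condition on covariates for which no cell is shared. After averaging over $\omega$, the types are independent, with probabilities $(2\pm s)/4$. Each such subject is then treated with probability $1/2$, and given treatment the two types are equally likely. The conditional law of the data is thus the same as under $P_*^n$. Finally, $\xi(X)$ has a density given $h(X)>0$, so the probability of a shared cell tends to zero. ∎

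### A.5 Proof of Theorem 2

**Upper bounds.** Those in (i) and (ii) follow from (2) and (3).

For (iii), we use Marshall's argument. Let $g_1$ be the supremum of all affine functions with slope in $[0,1]$ that lie below $\max(f_1,0)$. Put $g_0(\tau)=\tau-g_1(\tau)$. The zero function qualifies and $f_1(0)=0$, so $g$ is coherent.

Let $e=\sup|f_1-\psi_1|$, which also equals $\sup|f_0-\psi_0|$. Then $g_1\le\psi_1+e$. Every tangent line of $\psi_1$, lowered by $e$, qualifies, so $g_1\ge\psi_1-e$. Hence (2) with $\mathcal I=[0,1]$ also holds for $g$.

**A general coherent lower bound.** Put $\kappa=r/(\epsilon\delta)$ and

$$
(s,d)=\sqrt{1+\kappa}\,(\epsilon,\delta),\qquad (u,v)=\sqrt{1-\kappa}\,(\epsilon,\delta).
$$

Then $s<1/2$. Consider at most three signed evaluations $\ell_k(g)=\sigma_kg_{j_k}(\tau_k)$, where $\sigma_k=\pm1$, and positive weights $\lambda_k$ with sum one. Write $\ell_k(L)$ for $\ell_k(\mu[L])$. Suppose there are laws $L$, $\bar L$, $L_\pm^k$ and a number $\Delta\ge0$ such that

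$$
\tfrac12(L_+^k+L_-^k)=L,\qquad \ell_k(L_\pm^k)=\ell_k(L)\pm d,\qquad \ell_k(\bar L)=\ell_k(L)-v, \tag{8}
$$

$$
\sum_k\lambda_k\ell_k(g)\le\sum_k\lambda_k\ell_k(L)+\Delta\qquad\text{for all }g\in\mathcal C. \tag{9}
$$

Let $P_\omega^k$ be the laws of Lemma 3 built from $L_\pm^k$. For all $k$ and $\omega$, use the same fits: $\bar\alpha=2+u$, $\bar G=1$, and the outcome law $\bar L$. Then $c_0=0$. Under $P_\omega^k$, on type $\pm$,

$$
U=u\mp s,\qquad \sigma_kV_{j_k}(\tau_k)=v\pm d,\qquad (u\mp s)(v\pm d)=-2r .
$$

Lemma 3(a) gives

$$
\|U\|^2=\frac{u^2+s^2}2=\epsilon^2,\qquad 
\|V_{j_k}(\tau_k)\|^2=\frac{v^2+d^2}2=\delta^2,\qquad 
\langle|U|,|V_{j_k}(\tau_k)|\rangle=r .
$$

So $P_\omega^k$ and the fits belong to the model for the target $(j_k,\{\tau_k\})$. The same lemma gives $\ell_k\{\psi(P_\omega^k)\}=\ell_k(L)+sd/2$.

Suppose a coherent estimator $g$ guarantees $t_k$ for this target. The event

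$$
\mathcal E_k=\{\ell_k(g)\ge\ell_k(L)+sd/2-t_k\}
$$

does not depend on $\omega$ or $m$, and has probability at least $1-\beta$ under every $(P_\omega^k)^n$. Average over $\omega$ and let $m\to\infty$. Lemma 3(b) gives $P_*^n(\mathcal E_k)\ge1-\beta$, where $P_*$ is the same for all $k$. Since $3\beta<1$, the events $\mathcal E_k$ have a common point. Applying (9) there yields

$$
\sum_k\lambda_kt_k\ge\frac{sd}2-\Delta=\frac{r+\epsilon\delta}2-\Delta. \tag{10}
$$

We now give three choices that satisfy (8) and (9).

**Two causes.** Let $L_{p,q}$ put mass $p$ at $(T,J)=(1/2,1)$, mass $q$ at $(1/2,2)$, and the rest at $(2,1)$. Take $\ell_1(g)=g_1(1)$ and $\ell_2(g)=g_0(1)$, with equal weights. Then $\ell_1(L_{p,q})=p/2$ and $\ell_2(L_{p,q})=1-(p+q)/2$. The laws

$$
L=L_{1/4,\,0},\qquad L_\pm^1=L_\mp^2=L_{1/4\pm2d,\,0},\qquad \bar L=L_{1/4-2v,\,4v}
$$

satisfy (8). Since $g_0(1)+g_1(1)\le1$ on $\mathcal C$, condition (9) holds with $\Delta=0$.

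In this family, $V_j(\tau)=2(\tau-1/2)_+V_j(1)$. The laws therefore also belong to the whole-curve models, and (10) applies to whole-curve guarantees. This proves (ii) for $\Theta_{\rm curve}$, and Remark 2.

**Concavity alone.** Let $J$ be uniform and independent of $T$. For equally spaced $\tau_1<\tau_2<\tau_3$, take $j_k=0$, $\sigma=(1,-1,1)$ and $\lambda=(1/4,1/2,1/4)$. Concavity of $g_0$ gives (9) with $\Delta=-\sum_k\lambda_k\ell_k(L)$.

To construct $\bar L$, put $y_k=\mu_0[L](\tau_k)-\sigma_kv$. Let $l_1$ and $l_2$ be the lines through consecutive points $(\tau_k,y_k)$, with slopes $z_1$ and $z_2$. If

$$
0<z_2\le z_1<y_1/\tau_1\le1, \tag{11}
$$

then $\min\{\tau,l_1(\tau),l_2(\tau)\}$ is concave and increasing, equals $\tau$ near zero, and passes through all three points. On $[0,1]$ it is therefore the RMST curve of a law $\bar L$ on $(0,2]$, and this law satisfies (8).

Take $\tau_k=k/3$, and let $T$ be uniform on $\{1/6,1/3,2\}$ under $L$. Its RMST is affine on $[1/3,1]$, so $\Delta=0$. Obtain $L_\pm^k$ by transferring the signed mass $\pm6\sigma_kd$ from $1/6$ to $1/3$. This changes $\ell_k$ by $\pm d$. The fitted slopes are $1/3\pm6v$, and $y_1/\tau_1=5/6-3v$, so (11) holds. Now (10) proves (ii) for $\Theta_{\rm pt}$.

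**Bounded densities.** Use the same construction with $w=24\delta\le0.06$ and $\tau_k=1/2+(k-2)w$. Let $T$ be uniform on $(0,2)$ under $L$. Its RMST is $\tau-\tau^2/4$, so $\Delta=w^2/8=72\delta^2$.

Obtain $L_\pm^k$ by transferring the signed mass $\pm8\sigma_kd$ uniformly from $(0,1/8)$ to $(1/8,1/4)$. This changes $\ell_k$ by $\pm d$, and changes the density by at most $64d<1/4$. The fitted slopes are $3/4\pm(w/4+2v/w)$, which lie in $(0.65,0.85)$. Also $y_1/\tau_1=1-\tau_1/4-v/\tau_1>0.86$. Thus (11) holds, and (10) proves (iv).

**The unconstrained lower bound.** Now take $(s,d)=\sqrt{2\kappa}\,(\epsilon,\delta)$, with fits $\bar\alpha=2$, $\bar G=1$ and $\bar L=L_{1/4,0}$. Use the two families $L_\pm=L_{1/4\pm2d,0}$ and $L_\pm=L_{1/4\mp2d,0}$, which need only one cause. In both,

$$
\|U\|^2=\kappa\epsilon^2,\qquad \big\|\sup_\tau|V_1(\tau)|\big\|^2=\kappa\delta^2,\qquad \sup_\tau\langle|U|,|V_1(\tau)|\rangle=r .
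$$

Their values of $\psi_1(1)$ are $1/8+r$ and $1/8-r$. By Lemma 3(b), an estimator that guarantees $t$ is within $t$ of both values with $P_*^n$-probability at least $1-2\beta>0$. Hence $t\ge r$. This proves the lower bounds in (i) and (iii). ∎

### A.6 Proof of Theorem 3

**The laws.** Let $X$ be uniform on $(0,1]$. For $k\ge1$, put $R_k=(2^{-k-1},2^{-k}]$, which has length $\rho_k=2^{-k-1}$. Choose $n_1<n_2<\cdots$ with $\gamma_{n_k}\le\rho_k^2/1024$.

Let $L'_{p,q}$ give each cause the subdensity $1/8$ on $(0,2)$. It also has atoms $p$ at $(1/2,1)$, $q$ at $(1/2,2)$, and $1/2-p-q$ at $(2,1)$.

On $(1/2,1]$, use $\pi=1/2$ and the treated outcome law $L'_{1/4,0}$. On $R_k$, use the construction of Lemma 3 with $kn_k^2$ equal cells, $s=1/2$, and

$$
L_\pm=L'_{1/4\pm\sigma_k/8,\,0}.
$$

Draw the signs $\sigma_k\in\{-1,1\}$ and all cell rotations independently and uniformly. Every realization defines a law that satisfies (i).

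**The fits.** Define the $k$th fit as follows. On $R_k$, use $\bar\alpha=5/2$ and the outcome law $L'_{1/8,1/4}$. On $(1/2,1]$, use $\bar\alpha=2-\rho_k$. All other components equal the truth.

This fit does not depend on the sign or the rotations in $R_k$. Its $L_2$ errors are $O(\rho_k^{1/2})$, and

$$
E(A\bar\alpha)=1+\rho_k/4-\rho_k/4=1 .
$$

Put $j_k=1$ if $\sigma_k=1$, and $j_k=0$ otherwise. On type $+$ in $R_k$, we have $U=0$. On type $-$ in $R_k$, the true cause-1 atom is $1/8$ if $\sigma_k=1$, and the true all-cause atom is $3/8$ if $\sigma_k=-1$. In either case $V_{j_k}=0$ there. Outside $R_k$ the outcome fit is correct. Thus $UV_{j_k}(\tau)=0$ everywhere.

**The conflict.** Fix all parameters outside $R_k$, and write $\psi^\pm$ for the true curves when $\sigma_k=\pm1$. By Lemma 3(a), the marginal cause-1 atom at time $1/2$ is $p^*\pm\rho_k/32$, where $p^*$ depends only on the fixed parameters.

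Put $w=\rho_k/4$ and $\nabla\phi=\phi(1/2+w)-2\phi(1/2)+\phi(1/2-w)$. Then

$$
\nabla\psi_1^+=\frac{w^2}8+w\Big(p^*+\frac{\rho_k}{32}\Big),\qquad 
\nabla\psi_0^-=-\frac{w^2}4-w\Big(p^*-\frac{\rho_k}{32}\Big).
$$

These sum to $\rho_k^2/128$. Every coherent $g$ has $\nabla g_1+\nabla g_0=-\nabla g_2\le0$. Since $|\nabla\phi|\le4\sup|\phi|$, it follows that

$$
\max\big\{\sup|g_1-\psi_1^+|,\ \sup|g_0-\psi_0^-|\big\}\ge\rho_k^2/1024\ge\gamma_{n_k}. \tag{12}
$$

Let $q_k$ be the probability that $g^{(n_k)}$, given the $k$th fit, has supremum error at least $\gamma_{n_k}$ on curve $j_k$. It is a function of all the signs and rotations.

Average the law of $n_k$ observations over the rotations in $R_k$. By the proof of Lemma 3(b), the result is within $1/(2k)$ in total variation of a law that does not depend on $\sigma_k$. Hence (12) gives $Eq_k\ge1/2-1/(2k)$.

By the reverse Fatou lemma, $E\limsup_kq_k\ge1/2$. Fix a realization with $\limsup_kq_k\ge1/2$, and call its law $P$. Choose a subsequence along which $j_k$ has a constant value $j$ and $q_k$ converges to a limit of at least $1/2$. Use the $k$th fit at $n=n_k$ along this subsequence, and the true nuisance functions at all other $n$. This proves (ii) and (iv).

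**The expansion.** When the true nuisance functions are used, $f_j-\psi_j=P_n\varphi_j$ exactly. Along the chosen subsequence, the difference between the summand of $f_j$ and $\varphi_j+\psi_j$ has mean $\langle U,V_j(\tau)\rangle=0$. Its derivative in $\tau$ is bounded by an absolute constant on $R_k$, and by $\rho_k$ elsewhere. By (5),

$$
E\sup_\tau|f_j(\tau)-\psi_j(\tau)-P_n\varphi_j(\tau)|=O\{(\rho_k/n_k)^{1/2}\}=o(n_k^{-1/2}).
$$

The normalized version differs from $f_j$ by

$$
\big[\{P_n(A\bar\alpha)\}^{-1}-1\big]\,P_n\{A\bar\alpha(Y_j-\bar\mu_j)\}.
$$

The first factor is $O_P(n^{-1/2})$, because $E(A\bar\alpha)=1$. The second has mean $O(\rho_k)$ along the subsequence and mean zero otherwise, so it is $o_P(1)$ uniformly in $\tau$ by Lemma 1(a). This proves (iii). ∎
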